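# Sharp Retention Limits for Nonlinear Shared Component Removal in Gaussian Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Shared Canonical Component Removal (SCCR) deletes the linear directions that a raw embedding shares strongly with an expert view and keeps the weakly shared ones. Its authors ask for a nonlinear extension. We study how much any such extension can keep. The residual must have maximal correlation at most $\tau$ with the expert view. We score it by its smallest probe $R^2$ over standardized features with bounded fourth moment and maximal correlation at most $\gamma$ with that view.

For jointly Gaussian embeddings with $d$ canonical correlations in $(0,1)$, the best score as $\gamma\to0$ equals the largest attainable probability that two posterior draws of the raw embedding coincide. We compute its limit as $d\to\infty$ when all correlations equal $\rho\ge\sqrt{2/5}$. For a fixed spectrum and $\tau\to0$, it has order $(\log 1/\tau)^{-d/2}$. After an explicit normalization, the constant lies between the lattice sphere-packing density and the Cohn–Elkies bound, so it is exact for $d=1,8,24$. Our upper bounds cover every $\gamma>0$ and every deterministic or randomized map of the raw embedding.

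## 1 Introduction

An auditor comparing a raw angiogram with a vessel mask wants to find signal that the mask misses. The auditor does not know this signal in advance. A useful residual must therefore suppress the expert view while keeping all weakly shared features available for later probing.

Tello Ayala et al. (2026) achieve this for linear features with SCCR, which removes canonical directions whose correlation reaches a threshold $\tau$. In their experiments, nonlinear probes still recover the removed factors. They close by asking for nonlinear removal that preserves weakly shared information. This raises a question that precedes any algorithm: *how much of every weakly shared feature can one residual keep?*

We formalize their request by replacing canonical correlation with maximal correlation, and linear probes with arbitrary probes. Let $V(\tau)$ be the best worst-case $R^2$ when only very weakly shared features must be kept (Section 3.1). Our three contributions concern Gaussian embeddings with canonical correlations $s_1,\dots,s_d\in(0,1)$.

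1. **A collision principle.** $V(\tau)$ is the supremum, over admissible residuals, of the probability that two posterior draws of the raw embedding are equal. This extends beyond the Gaussian model under a compactness and nondegeneracy condition.

2. **Many shared factors.** If every $s_i$ equals $\rho$, with $\rho^2\ge2/5$ and $\tau\le\rho^2$, then
$$
\lim_{d\to\infty}V(\tau)=\frac{\tau^2(1-\tau^2)}{\tau^2(1-\tau^2)+(\rho^2-\tau^2)^2}.
$$

3. **A sphere-packing law.** For a fixed spectrum, $V(\tau)$ has order $(\log1/\tau)^{-d/2}$ as $\tau\to0$. For $d=1,8,24$,
$$
V(\tau)\sim c_d\prod_{i=1}^d\left(\frac{\sqrt{1-s_i^4}\,\operatorname{arccosh}(s_i^{-2})}{\log(1/\tau)}\right)^{1/2},
$$
where $c_1=\sqrt\pi/2$, $c_8=\pi^4/16$ and $c_{24}=\pi^{12}$. The matching residuals are built from $\mathbb Z$, $E_8$ and the Leech lattice.

## 2 Related Work

**Concept erasure and its limits.** LEACE guards against linear probes (Belrose et al., 2023), and recent methods target nonlinear ones (Akbari et al., 2026; Simai et al., 2026). Basu Roy Chowdhury et al. (2025) study the mutual information that perfect erasure can retain on finite alphabets. Lechner et al. (2021) show that one representation cannot guarantee fairness across tasks and distributions. We fix one continuous distribution and quantify the conflict among features that could each be released alone.

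**Estimation under privacy constraints.** Asoodeh et al. (2016) use a maximal-correlation constraint with the squared error of one target. The closest formulation is that of Wang et al. (2019), who measure utility across all functions by $\chi^2(X;R)$. For $X$ uniform on $N$ points, our collision probability equals $(1+\chi^2(X;R))/N$. Their upper bound is spectral, concerns finite alphabets, and does not use nonnegativity of the channel. Nonnegativity drives our bounds.

**Lattices and linear programming.** Reduction modulo a lattice is a known way to hide Gaussian side information (Micciancio and Regev, 2007; Ling et al., 2013). Our construction adds a correction, without which it misses the optimal constant. Diagonalizing Gaussian kernels by scaled Hermite functions is classical; Karvonen et al. (2021) use related scaled quadrature rules. Our converse uses the auxiliary functions of Cohn and Elkies (2003) with space and frequency exchanged, as Cohen et al. (2026) do for stealthy point processes. There the spectral gap is a hypothesis. Here we derive it, with its sharp size, from the correlation constraint.

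## 3 Method

### 3.1 Setting

**Paired views.** Let $X$ and $Z$ be the raw and expert embeddings, and fix $\tau\in(0,1)$. A *residual* $R$ is the output of any Markov kernel applied to $X$. All spaces are standard Borel. Define
$$
\operatorname{ret}(Y\mid R)=\|\mathbb E[Y\mid R]\|_2^2,\qquad
\rho_m(R;Z)^2=\sup_{\mathbb Eh=0,\ \mathbb Eh^2=1}\operatorname{ret}(h(Z)\mid R).
$$
For standardized $Y$, the retention $\operatorname{ret}(Y\mid R)$ is the population $R^2$ of the best probe. We call $R$ *admissible* if its maximal correlation $\rho_m(R;Z)$ is at most $\tau$. Writing $(Th)(X)=\mathbb E[h(Z)\mid X]$, we have $\mathbb E[h(Z)\mid R]=\mathbb E[Th(X)\mid R]$.

**Weak features.** A feature $Y=f(X)$ is *$\gamma$-weak* if
$$
\mathbb EY=0,\qquad \mathbb EY^2=1,\qquad \mathbb EY^4\le9,\qquad \rho_m(Y;Z)\le\gamma .
$$
The moment condition excludes features concentrated on rare events. Any finite bound of at least one gives the same theorems. Put
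$$
V(\tau,\gamma)=\sup_{R\text{ admissible}}\ \inf_{Y\ \gamma\text{-weak}}\operatorname{ret}(Y\mid R),\qquad V(\tau)=\lim_{\gamma\downarrow0}V(\tau,\gamma).
$$
Since $V(\tau,\gamma)\le V(\tau)$, an upper bound on $V(\tau)$ holds for every $\gamma>0$.

**Posterior pairs.** Let $X'$ be a copy of $X$ drawn independently given $R$. Then
$$
\operatorname{ret}(f(X)\mid R)=\mathbb E[f(X)f(X')].\tag{1}
$$
The *collision probability* is $\operatorname{col}(R)=\Pr(X=X')$.

**Gaussian model.** In canonical coordinates, $(X_i,Z_i)$ for $i\le d$ are independent standard Gaussian pairs with correlations $s_1\ge\dots\ge s_d\ge0$. We call the model *nondegenerate* if every $s_i\in(0,1)$.

### 3.2 Residual constructions

**Thinning.** Release $R$ with probability $p$, and a blank otherwise. This multiplies $\rho_m^2$ and the retention of every centered feature by $p$.

**Antithetic lists.** Take jointly Gaussian standard vectors $G_1,\dots,G_N$ with $\operatorname{Cov}(G_i,G_j)=-tI$ for $i\ne j$. These exist when $0\le (N-1)t\le1$. Draw an independent index $J$ with probabilities $w_j$. Set $X=G_J$ and $R=(G_1,\dots,G_N)$. Since $X$ is standard Gaussian, the conditional law of $R$ given $X$ defines a residual.

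**Corrected lattice reduction.** Let $\Lambda$ be a lattice, and let $du$ be the uniform probability measure on $\mathbb R^d/\Lambda$. Take a function $\beta_u(x)$ with $|\beta_u(x)|\le\varepsilon$ and $\int\beta_u(x)\,du=0$. With probability $1/(1+\varepsilon)$, release $X\bmod\Lambda$. Otherwise, release a draw from the density $u\mapsto1-\beta_u(X)/\varepsilon$. The residual does not reveal which case occurred.

## 4 Analysis

### 4.1 Pitfalls of direct extensions

In the Gaussian model, population SCCR with zero ridge releases $(X_i:s_i<\tau)$, which is admissible. A linear $\gamma$-weak feature $w\cdot X$ has $\sum w_i^2s_i^2\le\gamma^2$, so its retention is at least $1-\gamma^2/\tau^2$. The linear analogue of $V(\tau)$ is therefore one.

Nonlinear features behave differently. Map $X_i$ to a uniform variable by its distribution function, and write its binary digits as signs. These digits are orthonormal. If $s_i<1$, conditional expectation given $Z_i$ is a compact operator, so all late digits are $\gamma$-weak. SCCR retains none of them when $\tau\le s_i<1$.

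Thresholding the nonlinear canonical spectrum fails in the opposite way. For $d=1$ and $\tau<s_1<1$, it keeps all Hermite polynomials of large degree. Three consecutive ones determine $X$ almost surely through their recurrence, so nothing is removed.

When a factor is shared exactly, the familiar XOR mask shows that thinning cannot be beaten.

**Proposition 4.1 (An exactly shared factor).** *In the Gaussian model with $s_1=1$ and $s_d<1$, we have $V(\tau,\gamma)=\tau^2$ for every $\gamma>0$.*

*Proof.* Releasing $X$ with probability $\tau^2$ gives the lower bound.

For the upper bound, let $S\in\{0,1\}^n$ list the first $n$ digits of $X_1=Z_1$. Let $B$ be a $\gamma$-weak sign digit of $X_d$, and put $\chi_v=(-1)^{v\cdot S}$ for $v\in\{0,1\}^n$. Each $B\chi_v$ is a balanced sign with $\mathbb E[B\chi_v\mid Z]=\chi_v\mathbb E[B\mid Z]$, so it is $\gamma$-weak. By (1), every admissible $R$ satisfies
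$$
2^{-n}\sum_v\operatorname{ret}(B\chi_v\mid R)=\mathbb E[BB'\mathbf 1_{S=S'}]\le\Pr(S=S')=2^{-n}\sum_v\operatorname{ret}(\chi_v\mid R)\le\tau^2+2^{-n}.
$$
Let $n\to\infty$. ∎

The four-factor example of Tello Ayala et al. has spectrum $(1,.7,.3,.3)$. At $\tau=.4$, its optimal worst-case retention is thus $.16$. Noisy proxies allow more, and we now determine how much.

### 4.2 Theoretical properties

**Theorem 4.2 (Retention equals collision probability).** *Suppose $X$ is nonatomic and $T:L^2(Z)\to L^2(X)$ is compact with dense range, as in the nondegenerate Gaussian model. Then*
$$
V(\tau)=\sup\{\operatorname{col}(R):R\text{ admissible}\}.
$$

The proof shows that a residual with nonatomic posteriors has worst-case retention zero. In the Gaussian model, this includes every rank-deficient linear map and every nonzero addition of independent Gaussian noise.

For $\tau<\rho<1$, define
$$
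\Phi(\rho,\tau)=\begin{cases}\dfrac{\tau^2(1-\tau^2)}{\tau^2(1-\tau^2)+(\rho^2-\tau^2)^2},&\tau\le\rho^2,\\[2ex] \dfrac{1+\tau^2/\rho^2}{2},&\tau\ge\rho^2.\end{cases}
$$

**Theorem 4.3 (Many shared factors).** *In the nondegenerate Gaussian model:*

*(a) $V(\tau)\le\Phi(s_k,\tau)+4/\sqrt k$ whenever $s_k>\tau$.*

*(b) $V(\tau)\ge\Phi(s_1,\tau)$ if $s_1>\tau$ and $s_1^2\ge2/5$.*

For example, take $\tau=.4$ and let all correlations equal one of the two strong-proxy values used by Tello Ayala et al. As $d\to\infty$, retention tends to $.552$ for $\rho=.7$ and to $.196$ for $\rho=.95$.

For the last result, let $\Delta_d^{\rm lat}$ be the largest density of a lattice sphere packing in $\mathbb R^d$. Let $B_{1/2}$ be the ball of radius $1/2$, and write $\widehat F(x)=\int F(y)e^{-ix\cdot y}dy$. The Cohn–Elkies bound is
$$
\Delta_d^{\rm LP}=\inf_F\ \operatorname{vol}(B_{1/2})\,F(0)/\widehat F(0),
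$$
taken over real even Schwartz functions with $\widehat F\ge0$, $\widehat F(0)>0$, and $F(y)\le0$ for $|y|\ge1$.

**Theorem 4.4 (Sphere-packing law).** *Fix a nondegenerate Gaussian model and put*
$$
\kappa_i=\sqrt{1-s_i^4}\,\operatorname{arccosh}(s_i^{-2}),\qquad
M(\tau)=\Gamma\!\left(1+\tfrac d2\right)\prod_{i=1}^d\sqrt{\frac{\kappa_i}{\log(1/\tau)}} .
$$
*Then*
$$
\Delta_d^{\rm lat}\le\liminf_{\tau\to0}\frac{V(\tau)}{M(\tau)}\le\limsup_{\tau\to0}\frac{V(\tau)}{M(\tau)}\le\Delta_d^{\rm LP}.
$$

The proofs of Theorems 4.2–4.4 are in Appendix A.

**Corollary 4.5 (Exact constants).** *For $d=1,8,24$, the ratio $V(\tau)/M(\tau)$ tends to $1$, $\pi^4/384$ and $\pi^{12}/12!$, respectively.*

*Proof.* For $d=1$, take $F=g*g$, where $g$ is smooth, even, supported in $[-\frac12,\frac12]$, and close in $L^2$ to the indicator of that interval. This gives $\Delta_1^{\rm LP}\le1=\Delta_1^{\rm lat}$. Viazovska (2017) proved $\Delta_8^{\rm lat}=\Delta_8^{\rm LP}=\pi^4/384$. Cohn et al. (2017) proved $\Delta_{24}^{\rm lat}=\Delta_{24}^{\rm LP}=\pi^{12}/12!$. ∎

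A recent preprint reports $\Delta_2^{\rm LP}=\Delta_2^{\rm lat}=\pi/\sqrt{12}$ (OpenAI, 2026). Granting that result, which we have not checked, Theorem 4.4 is also exact for $d=2$.

## 5 Discussion and Conclusion

The linear guarantee of SCCR does not survive the passage to arbitrary features. With an exactly shared Gaussian factor, no method improves on withholding the whole embedding at random. With a fixed number of noisy proxies, optimal retention decays only polylogarithmically in $1/\tau$.

These are population results. The constructions are randomized, and in the nondegenerate model they attain the bounds only as $\gamma\to0$, with no rate claimed. The hard features are balanced binary concepts that may oscillate rapidly, so an audit restricted to a smaller feature class can do better. We leave open the exact constant in other dimensions and the sharpness of Theorem 4.3(a) when $\rho^2<2/5$.

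## Appendix A. Theory and proofs

**Standard results used.** Let $H_n$, $n\in\mathbb N^d$, be the orthonormal Hermite polynomials. If $(G_i,G_i')$ are independent standard Gaussian pairs with correlations $r_i$, then
$$
\mathbb E[H_n(G')\mid G]=\Big(\prod_i r_i^{n_i}\Big)H_n(G).\tag{2}
$$
The Hermite functions $\psi_n$ form an orthonormal basis of $L^2(\mathbb R)$. They satisfy $|\psi_n|\le1$ and $|\widehat\psi_n|=\sqrt{2\pi}\,|\psi_n|$, as well as
$$
-\psi_n''+y^2\psi_n=(2n+1)\psi_n,\qquad \sqrt2\,y\psi_n=\sqrt{n+1}\,\psi_{n+1}+\sqrt n\,\psi_{n-1}.
$$
Mehler's formula states that, for $0<q<1$,
$$
\sum_nq^n\psi_n(y)\psi_n(y')=\frac1{\sqrt{\pi(1-q^2)}}\exp\left(-\frac{(1+q^2)(y^2+y'^2)-4qyy'}{2(1-q^2)}\right).\tag{3}
$$

### A.1 Proof of Theorem 4.2

After a measure isomorphism, we may assume that $X$ is uniform on $[0,1)$.

**Step 1: the upper bound.** Let $\chi_0,\chi_1,\dots$ be the Walsh functions. They are orthonormal, so compactness gives $\|T^*\chi_j\|_2\to0$. For $j\ge1$, the feature $\chi_j(X)$ is a balanced sign, and its maximal correlation with $Z$ is $\|T^*\chi_j\|_2$. Thus all but finitely many $\chi_j$ are $\gamma$-weak. By (1),
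$$
2^{-n}\sum_{j<2^n}\operatorname{ret}(\chi_j(X)\mid R)=\Pr(X,X'\text{ share their first }n\text{ digits})\longrightarrow\operatorname{col}(R).
$$
Hence the infimum over $\gamma$-weak features is at most $\operatorname{col}(R)$.

**Step 2: scrambling within cells.** Fix an admissible $R$. Partition $[0,1)$ into $2^n$ dyadic cells, and let $\Pi$ average over cells. By compactness, $\epsilon_n=\|(I-\Pi)T\|\to0$.

Let $\theta$ be a random map that cyclically shifts each cell by an independent uniform amount. Apply the original kernel to $U=\theta^{-1}(X)$, call its output $R_U$, and release $\widetilde R=(\theta,R_U)$. Since $\theta$ preserves measure, $(U,R_U)$ has the law of $(X,R)$ and is independent of $\theta$.

Let $g=Th$ with $h$ standardized. Since $\Pi g(X)=\Pi g(U)$,
$$
\|\mathbb E[g(X)\mid\widetilde R]\|_2\le\|\mathbb E[\Pi g(U)\mid R_U]\|_2+\epsilon_n\le\tau+2\epsilon_n .
$$
Therefore $\rho_m(\widetilde R;Z)\le\tau+2\epsilon_n$.

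**Step 3: cell averages of weak features.** Let $f$ be $\gamma$-weak, and let $\psi$ be $f$ or $f^2-1$. Then $\psi$ is a centered function of $f$ with norm at most $3$. Given a cell $I$ and $\delta>0$, dense range supplies $h$ with $\|Th-\mathbf 1_I\|_2\le\delta$. Consequently,
$$
|\langle\psi,\mathbf 1_I\rangle|\le3\gamma\|h\|_2+3\delta .
$$
For fixed $n$, it follows that $\Pi f\to0$ and $\Pi(f^2)\to1$ as $\gamma\to0$, uniformly over cells and $\gamma$-weak $f$.

**Step 4: retention.** A posterior pair for $\widetilde R$ is $(\theta U,\theta U')$, where $(U,U')$ is a posterior pair for $R_U$, independent of $\theta$. Condition on $(U,U')$.

- If $U=U'$, the mean of $f(\theta U)f(\theta U')$ is $\Pi(f^2)(U)$.
- If $U$ and $U'$ lie in different cells, it is $\Pi f(U)\,\Pi f(U')$.
- The remaining event has probability $p_n\to0$. By Cauchy–Schwarz and the moment bound, it contributes at least $-3\sqrt{p_n}$.

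By Step 3, the worst-case retention of $\widetilde R$ is at least $\operatorname{col}(R)-3\sqrt{p_n}-o(1)$ as $\gamma\to0$. Thinning with probability $\tau^2/(\tau+2\epsilon_n)^2$ restores admissibility. Letting $n\to\infty$ gives $V(\tau)\ge\operatorname{col}(R)$. ∎

### A.2 Proof of Theorem 4.3

By Theorem 4.2, it suffices to bound collision probabilities. For $\rho\in(\tau,1)$, set
$$
a=\frac{\tau^2}{\rho^2},\qquad b=\frac{\tau^2}{\rho^4},\qquad t=\min\Big\{1,\frac{b-a}{1-a}\Big\},\qquad c=\frac{a+t}{1+t}.
$$
Substitution gives $c=\Phi(\rho,\tau)$ and
$$
c-(1-c)t=a,\qquad c+(1-c)t^2=a+t(1-a)\le b.\tag{4}
$$
The last inequality is an equality when $t<1$.

**Step 1: the upper bound.** Take $\rho=s_k$ and an admissible $R$. Put
$$
K=\frac1k\sum_{i\le k}X_iX_i',\qquad A=\frac1k\sum_{i\le k}X_i^2 .
$$
Since $\operatorname{Var}A=2/k$, we have $2\,\mathbb E(1-A)_+\le\sqrt{2/k}$. By (2),
$$
X_i=T(Z_i/s_i),\qquad X_iX_j-\delta_{ij}=T\big((Z_iZ_j-\delta_{ij})/(s_is_j)\big).
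$$
Admissibility and (1) then give
$$
\mathbb EK\le a,\qquad \mathbb EK^2=k^{-2}\sum_{i,j\le k}\operatorname{ret}(X_iX_j\mid R)\le b+\frac{1+b}{k}.
$$

Suppose $t<1$, so that $b<1$. We argue as in Cantelli's inequality. On a collision $K=A$, and $(A+t)^2\ge(1+t)^2-2(1+t)(1-A)_+$. Hence
$$
(1+t)^2\operatorname{col}(R)-(1+t)\sqrt{2/k}\le\mathbb E(K+t)^2\le b+2ta+t^2+2/k .
$$
By (4), $b+2ta+t^2=(1+t)^2c$. Thus $\operatorname{col}(R)\le c+4/\sqrt k$.

Suppose instead that $t=1$. Then
$$
2c=1+a\ge\frac1{2k}\,\mathbb E\sum_{i\le k}(X_i+X_i')^2\ge2\,\mathbb E[A\mathbf 1_{X=X'}]\ge2\operatorname{col}(R)-\sqrt{2/k}.
$$
This proves (a).

**Step 2: existence of the list.** Take $\rho=s_1$ and $N=\lceil1/c\rceil\ge2$. We claim that $(N-1)t\le1$. This is clear for $N=2$.

Otherwise, put $j=N-1\ge2$. Then $c<1/j\le1/2$, which forces $t<1$. Suppose $t>1/j$. From (4) and $a=\rho^2b$,
$$
\frac c{1-c}=\frac{t(1+\rho^2t)}{1-\rho^2}>\frac{j+\rho^2}{j^2(1-\rho^2)}\ge\frac1{j-1}.
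$$
The last step holds because $\rho^2\ge2/5\ge j/(j^2+j-1)$. This contradicts $c<1/j$.

**Step 3: admissibility.** Since $1/N\le c<1$, we can choose probabilities with $\sum_jw_j^2=c$. The resulting antithetic list has collision probability $c$. By (2),
$$
\mathbb E[H_n(X)H_m(X')]=\delta_{nm}\big(c+(1-c)(-t)^{|n|}\big).
$$
Therefore
$$
\rho_m(R;Z)^2=\sup_{n\ne0}\ \big(c+(1-c)(-t)^{|n|}\big)\prod_is_i^{2n_i}.
$$
By (4), terms of degree one are at most $\rho^2a=\tau^2$. All other terms are at most $\rho^4b=\tau^2$. This proves (b). ∎

### A.3 Proof of Theorem 4.4

Again it suffices to study collision probabilities. Set
$$
L=2\log(1/\tau),\qquad \ell_i=\operatorname{arccosh}(s_i^{-2}),\qquad v_i=\tanh\ell_i=\sqrt{1-s_i^4},
$$
so that $\kappa_i=\ell_iv_i$. Define $Q(\eta)=\frac12\sum_i\kappa_i\eta_i^2$ and $D=\operatorname{diag}(\sqrt{2L/\kappa_i})$. Then
$$
Q(Dy)=L|y|^2,\qquad \frac{\pi^{d/2}}{\det D}=\operatorname{vol}(B_{1/2})\,M(\tau).\tag{5}
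$$
We will show that an admissible residual must erase the frequencies inside the ellipsoid $Q<L$, and that it can keep a lattice of frequencies outside it.

Fix $\delta\in(0,1/2)$ and take $L$ large. Constants may depend on the spectrum, on $\delta$, and on fixed auxiliary choices, but not on $L$ or $R$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$.

**Step 1: a basis adapted to the expert view.** Define an orthonormal basis of $L^2(\mathbb R^d,dx)$ by
$$
e_n(x)=\prod_iv_i^{-1/4}\psi_{n_i}(x_i/\sqrt{v_i}).
$$
The bound $|\psi_n|\le1$ and two uses of the recurrence give
$$
|e_n(x)|\le C(1+\ell\cdot n)^d\,W(x),\qquad W(x)=\prod_i(1+x_i^2)^{-1}.\tag{6}
$$

Two copies of $X$ drawn independently given $Z$ have coordinatewise correlations $s_i^2$. Their joint density is proportional to
$$
\prod_i\exp\left(-\frac{x_i^2+x_i'^2-2s_i^2x_ix_i'}{2v_i^2}\right).
$$
By (3) with $q=e^{-\ell_i}$, this density equals $\sum_n\sigma_n^2e_n(x)e_n(x')$, where $\sigma_n=\sigma_0e^{-\ell\cdot n/2}$ for a constant $\sigma_0>0$. Hence the functions $h_n(Z)=\mathbb E[e_n(X)\mid Z]/\sigma_n$ are orthonormal.

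For $h\in L^2(Z)$, we have $\int\varphi\,(Th)\,e_n\,dx=\sigma_n\langle h,h_n\rangle$. Therefore
$$
\varphi\,Th=\sum_n\sigma_n\langle h,h_n\rangle e_n.\tag{7}
$$
By (6), this series converges absolutely and is dominated by $C\|h\|_2W$. We use it as the version of $\varphi\,Th$.

**Step 2: every admissible residual erases an ellipsoid.** Let
$$
\Psi(\eta)=\mathbb Ee^{i\eta\cdot(X-X')}=\mathbb E\big|\mathbb E[e^{i\eta\cdot X}\mid R]\big|^2\ge0.
$$
We claim that, uniformly over admissible $R$,
$$
\Psi(\eta)=e^{-|\eta|^2}+O(L^{-d})\qquad\text{whenever }Q(\eta)\le(1-2\delta)L.\tag{8}
$$

The symmetric operator $\mathcal N=\sum_i\frac{\ell_i}2(-v_i\partial_i^2+x_i^2/v_i-1)$ satisfies $\mathcal Ne_n=(\ell\cdot n)e_n$. For $g_\eta=e^{i\eta\cdot x}\varphi$ and every integer $j\ge1$,
$$
(\mathcal N-Q(\eta))^jg_\eta=e^{i\eta\cdot x}\Big(\mathcal N-i\sum_k\kappa_k\eta_k\partial_k\Big)^j\varphi .
$$
The right side has $L^2$ norm at most $C_j(1+|\eta|)^j$. If $\ell\cdot n>(1-\delta)L$, then $\ell\cdot n-Q(\eta)\ge\delta\,\ell\cdot n$ and $|\eta|\le C\sqrt{\ell\cdot n}$. For these $n$,
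$$
|\langle g_\eta,e_n\rangle|\le C_j(\ell\cdot n)^{-j/2}.\tag{9}
$$

Now define
$$
h=\sum_{\ell\cdot n\le(1-\delta)L}\sigma_n^{-1}\langle g_\eta,e_n\rangle h_n,\qquad\text{so that}\qquad\|h\|_2\le Ce^{(1-\delta)L/2}.
$$
By (6), (7), and (9) with $j$ large,
$$
\mathbb E\big|e^{i\eta\cdot X}-Th(X)\big|=\|g_\eta-\varphi\,Th\|_{L^1(dx)}=O(L^{-d}).
$$
Admissibility, applied to the real and imaginary parts of $h$, gives
$$
\big\|\mathbb E[Th(X)\mid R]-\mathbb Eh(Z)\big\|_2\le\tau\|h\|_2\le Ce^{-\delta L/2}.
$$
Together these show that $\mathbb E[e^{i\eta\cdot X}\mid R]$ is within $O(L^{-d})$ in $L^1$ of its mean $e^{-|\eta|^2/2}$. Both have modulus at most one, so (8) follows.

**Step 3: the upper bound.** Let $F$ be a Cohn–Elkies function and put $D_-=\sqrt{1-2\delta}\,D$. We use in turn $\widehat F\ge0$, the sign of $F$ outside the unit ball, and (8):
$$
\begin{aligned}
\widehat F(0)\operatorname{col}(R)&\le\mathbb E\,\widehat F\big(D_-(X-X')\big)=\int F(y)\Psi(D_-y)\,dy\\
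&\le\int_{|y|\le1}F(y)e^{-|D_-y|^2}dy+O(L^{-d})\\
&=(F(0)+o(1))\,\frac{\pi^{d/2}}{\det D_-}.
\end{aligned}
$$
Apply (5) and take the limit superior in $L$. Then let $\delta\to0$ and optimize over $F$. This gives $\limsup V/M\le\Delta_d^{\rm LP}$.

**Step 4: a lattice and its quadrature errors.** Write $|\cdot|$ for the covolume of a lattice. Fix a lattice $\mathcal P$ with minimum distance one. Its packing density is $\operatorname{vol}(B_{1/2})/|\mathcal P|$. Put
$$
\Omega=\sqrt{1+3\delta}\,D\mathcal P,\qquad \Lambda=\{x:x\cdot\omega\in2\pi\mathbb Z\text{ for all }\omega\in\Omega\}.
$$
Let $\mathcal I=\{n:\ell\cdot n\le(1+\delta)L\}$. By Poisson summation,
$$
\alpha_n(u):=|\Lambda|\sum_{\lambda\in\Lambda}e_n(u+\lambda)-\int e_n\,dx=\sum_{\omega\in\Omega\setminus\{0\}}\widehat e_n(\omega)e^{i\omega\cdot u}.
$$
In particular, $\alpha_n$ is real and has mean zero on the torus.

For $\zeta>0$, keep a single term on the diagonal of (3) with $q=e^{-\zeta\ell_i}$. This gives
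$$
|\widehat e_n(\omega)|^2\le C_\zeta\exp\Big(\zeta\,\ell\cdot n-\sum_iv_i\omega_i^2\tanh(\zeta\ell_i/2)\Big).
$$
Fix $\zeta$ so small that $\tanh(\zeta\ell_i/2)\ge\frac{1+2\delta}{1+3\delta}\cdot\frac{\zeta\ell_i}2$ for every $i$. Take $n\in\mathcal I$ and $\omega=\sqrt{1+3\delta}\,Dy$ with $y\in\mathcal P\setminus\{0\}$. Since $|y|\ge1$, the exponent is at most $-\zeta\delta L|y|^2$.

Summing over $y$ shows that $\alpha_n(u)$ is exponentially small in $L$, uniformly in $u$ and $n\in\mathcal I$. The set $\mathcal I$ has $O(L^d)$ elements. Hence, for large $L$,
$$
\beta_u(x):=\sum_{n\in\mathcal I}\alpha_n(u)e_n(x)\qquad\text{satisfies}\qquad|\beta_u(x)|\le\varepsilon:=1/L .
$$

**Step 5: the corrected residual is admissible.** Apply corrected lattice reduction with these choices. The joint law of $(X,R)$ is $\varphi(x)\,\mu_u(dx)\,du$, where
$$
\mu_u=\frac1{1+\varepsilon}\Big(|\Lambda|\sum_{\lambda\in\Lambda}\delta_{u+\lambda}+(\varepsilon-\beta_u(x))\,dx\Big).
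$$
By orthonormality, the correction cancels the quadrature errors exactly:
$$
\int e_n\,d\mu_u=\int e_n\,dx\qquad(n\in\mathcal I).\tag{10}
$$

The lattice $\Lambda$ is $L^{-1/2}$ times a fixed lattice, and $W$ changes by a bounded factor over unit distances. Thus $\int W\,d\mu_u\le C$ uniformly in $u$. For $\|h\|_2\le1$, equations (6), (7) and (10) now give
$$
\Big|\int\varphi\,Th\,d\mu_u-\mathbb Eh(Z)\Big|\le C\sum_{\ell\cdot n>(1+\delta)L}e^{-\ell\cdot n/2}(1+\ell\cdot n)^d=o(\tau).
$$
Taking $h=1$ shows that $R$ has density $r(u)=1+o(\tau)$. For standardized $h$,
$$
\mathbb E[h(Z)\mid R=u]=\frac1{r(u)}\int\varphi\,Th\,d\mu_u=o(\tau),
$$
uniformly in $u$ and $h$. So $R$ is admissible for large $L$.

**Step 6: its collision probability.** Given $R=u$, the posterior has an atom of mass $|\Lambda|\varphi(u+\lambda)/((1+\varepsilon)r(u))$ at each point $u+\lambda$. Therefore
$$
\operatorname{col}(R)=(1+o(1))\,|\Lambda|^2\int\sum_{\lambda}\varphi(u+\lambda)^2\,du=(1+o(1))\,|\Lambda|\int\varphi^2\,dx .
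$$
We have $|\Lambda|=(2\pi)^d/|\Omega|$ and $\int\varphi^2=(4\pi)^{-d/2}$. By (5),
$$
\operatorname{col}(R)=(1+o(1))\,\frac{\pi^{d/2}}{|\Omega|}=(1+o(1))\,(1+3\delta)^{-d/2}\,\frac{\operatorname{vol}(B_{1/2})}{|\mathcal P|}\,M(\tau).
$$
Letting $\delta\to0$ and optimizing over $\mathcal P$ gives $\liminf V/M\ge\Delta_d^{\rm lat}$. ∎
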